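# Decentralized Active Sensing with the Optimal Approximation Ratio for Gaussian Information Gain at Every Signal-to-Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $K$ mobile sensors must choose a walk so that the team learns as much as possible about a Gaussian process. We study this problem in the model of Chen *et al.* (2012), where candidate walks are enumerated and the measurements of different sensors are conditionally independent given a support set. Let $\rho$ be the largest signal-to-noise ratio of a single walk. We show that the polynomial-time approximation threshold for the information gain is

$$\alpha(\rho)=\frac{\mathbb E\log(1+\rho N)}{\log(1+\rho)},\qquad N\sim\mathrm{Poisson}(1).$$

This ratio exceeds $1-1/e$ for every $\rho>0$ and tends to $1$ as $\rho\to0$. A randomized decentralized algorithm attains $\alpha(\rho)-\varepsilon$ in expectation, for any number of sensors and any correlation structure. It uses a shared random seed and polynomially many rounds of all-to-all messages, each the size of two data fusion summaries. For general covariances and every rational $\rho>0$, attaining $\alpha(\rho)+\varepsilon$ is NP-hard. The algorithm prices walks against a target summary, which the sensors learn by gradient ascent on the manifold of positive definite matrices.

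## 1 Introduction

Mobile sensors that monitor a road network waste effort when their walks yield redundant measurements. The D²FAS algorithm of Chen *et al.* (2012) models the traffic by a Gaussian process (GP), fuses data through additive summaries, and seeks a joint walk of maximum entropy. Its fusion step scales well with the team. Its planning step enumerates the joint walks in each component of a coordination graph, so it takes time exponential in the size of the largest component. Its guarantee also requires different components to be very weakly correlated.

How much of the available information can a large, strongly coupled team collect in polynomial time? Three lines of work bear on this question.

**Submodular maximization.** Information gain is monotone and submodular. Sequential greedy planning therefore collects half of the optimum (Fisher *et al.*, 1978; Atanasov *et al.*, 2015). Continuous greedy collects a fraction $1-1/e$ (Calinescu *et al.*, 2011) and has distributed versions (Rezazadeh and Kia, 2023). Bounded curvature improves this fraction (Sviridenko *et al.*, 2017). However, the curvature can approach its worst value as sensors are added, no matter how noisy each sensor is.

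**Determinant maximization.** For matrices of rank one under partition constraints, the largest determinant can be estimated within a factor exponential in the rank of the solution (Nikolov and Singh, 2016). Solutions of this quality can now also be found (Sun and Vondrák, 2026; Bansal and Xu, 2026). These results bound the additive loss in the log-determinant. A walk contributes a matrix of higher rank, and we seek a relative guarantee that is independent of the dimension.

**Concave coverage.** Suppose that the phenomenon consists of independent variables and that each walk reads some of them at one fixed precision. Planning is then a concave coverage problem. Barman *et al.* (2021) showed that the thresholds of such problems are ratios of Poisson expectations. This is the closest earlier result, and the form of $\alpha(\rho)$ comes from it. Its proof treats each variable separately. For a correlated phenomenon, the matrices of different walks do not commute and there is no such decomposition.

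We show that correlation does not lower the threshold. Our contributions are:

- An inequality that compares independently randomized walks with an arbitrary *target summary*, through a price function that is subadditive and geodesically convex (Section 3).
- A decentralized algorithm with expected ratio $\alpha(\rho)-\varepsilon$ and a corresponding entropy guarantee (Section 4). The analysis also gives the exact cost of choosing walks independently, and it extends to every matroid constraint.
- Time and communication bounds that are polynomial in the number of sensors and the number of candidate walks (Section 5).
- A matching NP-hardness result, obtained by adapting the known reduction for coverage (Section 6).

## 2 Gaussian Process Model of Joint Walks

### 2.1 Walk Summaries

We follow the notation of Chen *et al.* (2012). The support set $U$ has size $m$. The data gathered so far determine the global summary matrix $\ddot\Sigma_{UU}=\Psi\Psi^\top$. Sensor $k$ has a list $W_k$ of at most $\Delta$ candidate walks, and walk $w_k$ measures the segments $Y_{w_k}$.

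The measurements of different sensors are conditionally independent given $Z_U$. A joint walk $w=(w_1,\dots,w_K)$ thus has predictive covariance

$$\overline\Sigma_{Y_wY_w}=\operatorname{blockdiag}\big(\Sigma_{Y_{w_k}Y_{w_k}|U}\big)_{k=1}^K+\Sigma_{Y_wU}\ddot\Sigma_{UU}^{-1}\Sigma_{UY_w}, \tag{1}$$

where the blocks are assumed nonsingular. A segment visited by two sensors contributes a measurement to each block.

**Definition 1 (Walk Summary).** *The summary of $w_k$ is the pair*

$$A(w_k)\triangleq\Psi^{-1}\Sigma_{UY_{w_k}}\Sigma_{Y_{w_k}Y_{w_k}|U}^{-1}\Sigma_{Y_{w_k}U}\Psi^{-\top},\qquad c(w_k)\triangleq\log\big|2\pi e\,\Sigma_{Y_{w_k}Y_{w_k}|U}\big|.$$

*For a joint walk, $A(w)\triangleq\sum_kA(w_k)$ and $c(w)\triangleq\sum_kc(w_k)$.*

Write $f(A)\triangleq\log|I+A|$. The matrix determinant lemma applied to (1) gives the entropy

$$\overline{\mathbb H}[Z_{Y_w}]=\tfrac12c(w)+\mathbb I(w),\qquad \mathbb I(w)\triangleq\tfrac12f(A(w)). \tag{2}$$

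Here $\mathbb I(w)$ is the *information gain* about $Z_U$. It is the only term that couples the sensors. Let $\mathbb I^*\triangleq\max_w\mathbb I(w)$.

For $A,S\succeq0$, put

$$f(A|S)\triangleq f(S+A)-f(S)=\log\big|I+A^{1/2}(I+S)^{-1}A^{1/2}\big|.$$

This is nonincreasing in $S$. Hence

$$f(A+A'|S)\le f(A|S)+f(A'|S). \tag{3}$$

*Remark.* Our algorithm accepts arbitrary matrices $A(w_k)\succeq0$ and real numbers $c(w_k)$. It therefore also covers the full GP with independent measurement noise: let $Z_U$ be a basis for the noise-free values of all segments.

### 2.2 Signal-to-Noise Ratio

Throughout, $(N_z)_{z\ge0}$ denotes a Poisson process of unit rate.

**Definition 2 (Poisson Ratio).** *Let $\rho\triangleq\max_k\max_{w_k\in W_k}\|A(w_k)\|$ in the spectral norm, and assume $\rho>0$. Set*

$$\ell\triangleq\log(1+\rho),\qquad\chi(z)\triangleq\mathbb E\log(1+\rho N_z),\qquad\alpha=\alpha(\rho)\triangleq\chi(1)/\ell.$$

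No single walk can reduce the variance of a linear function of $Z_U$ by a factor greater than $1+\rho$. For walks of length $L$, with signal variance $\sigma_s^2$ and independent noise of variance $\sigma_n^2$, we have $\rho\le L\sigma_s^2/\sigma_n^2$ for every $K$. Note also that $\mathbb I^*\ge\ell/2$.

As a function of $\ell$, the quantity $\log(1+n\rho)=\log(ne^\ell-n+1)$ vanishes at $0$ and is concave, strictly so for $n\ge2$. Thus $\alpha$ is strictly decreasing in $\rho$.

| $\rho$ | $\to0$ | $0.1$ | $2/3$ | $1$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha(\rho)$ | $1$ | $0.959$ | $0.855$ | $0.827$ | $0.719$ | $0.680$ | $1-1/e$ |

## 3 Pricing Walks Against a Target Summary

Index the walks of all sensors by $i$, with summaries $(A_i,c_i)$. A *mixed plan* $x$ consists of one probability distribution on each $W_k$. Define

$$M\triangleq\sum_ix_iA_i,\qquad X_\sigma\triangleq\sum_i\nu_iA_i,\qquad F(x)\triangleq\mathbb Ef(X_1),$$

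where the $\nu_i$ are independent Poisson variables with means $\sigma x_i$. Equivalently, each sensor contributes to $X_\sigma$ a $\mathrm{Poisson}(\sigma)$ number of independent draws from its distribution. Scalar functions act on symmetric matrices through their eigenvalues.

**Lemma 1.** *Let $x$ be a mixed plan.*

**A.** *If each sensor independently draws one walk $w_k$ from $x$, then $\mathbb Ef(A(w))\ge F(x)$.*

**B.** *For every $t\ge0$, we have $\mathbb Ef(X_t)\ge\operatorname{tr}\chi(tM/\rho)$.*

*Proof.* **A.** Fix the total contribution $S$ of all sensors but one. By (3), a $\mathrm{Poisson}(1)$ number of draws by the remaining sensor adds no more in expectation than a single draw. Make this replacement for each sensor in turn.

**B.** For independent random symmetric matrices $E_i$, Lieb's concavity theorem gives

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iE_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{E_i}\Big)$$

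(Tropp, 2012, Lemma 3.4). Take $E_i=-s\nu_iA_i$ with $s>0$. Since $0\preceq A_i\preceq\rho I$,

$$\log\mathbb Ee^{E_i}=-tx_i(I-e^{-sA_i})\preceq-tx_i(1-e^{-s\rho})A_i/\rho.$$

Consequently $\mathbb E\operatorname{tr}e^{-sX_t}\le\sum_j\mathbb E\exp(-s\rho N_{t\lambda_j/\rho})$, where the $\lambda_j$ are the eigenvalues of $M$. Now integrate using

$$\log(1+b)=\int_0^\infty(1-e^{-sb})\,e^{-s}\,\frac{ds}{s}. \tag{4}$$

This proves B. ∎

Part B alone is too weak for our purpose. Its ratio on small eigenvalues of $M$ tends to $\ell/\rho$.

A second estimate comes from replacing the arrivals of individual walks by arrivals of one matrix $\Theta$, which stands for an entire joint walk. This yields the ratio $\alpha(b)$ on an eigenvalue $b$ of $\Theta$, which is too small when $b>\rho$.

We combine the two estimates by a stopping rule. The next lemma says that one choice of the rule works for all eigenvalues at once.

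**Lemma 2 (Balancing).** *For $t\in[0,1]$, put*

$$p_n\triangleq\frac{1-t^n}{e\,n!},\qquad\varphi_t(b)\triangleq e^{t-1}\chi(tb/\rho)+\sum_{n\ge1}p_n\log(1+nb).$$

*For every $\rho>0$, there is a $t\in(0,1]$ with $\varphi_t'(\rho)=\alpha/(1+\rho)$. For this $t$,*

$$\varphi_t(b)\ge\alpha\log(1+b)\qquad\text{for all }b\ge0.$$

The proof is in Appendix A. We fix this $t$, which depends only on $\rho$.

**Definition 3 (Price).** *Let $x$ be a mixed plan and let $\Theta\succeq0$ be a matrix, called the target summary. Independently draw a uniform $\tau\in[0,1]$ and a Poisson process $N$. Let $T=1-t$ if $N_{1-t}=0$, and let $T=1$ otherwise. Given these, draw $X_{1-\tau}$ and set*

$$S\triangleq N_\tau\Theta+X_{1-\tau},\qquad\iota\triangleq\mathbf 1[\tau<T],\qquad Q\triangleq e^{t-1}(t/\rho)\,\chi'(tM/\rho).$$

*The price of a matrix $A\succeq0$ is*

$$g(A)\triangleq\iota\,f(A|S)+\operatorname{tr}(QA). \tag{5}$$

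The derivative $\chi'(z)=\mathbb E\log\big(1+\rho/(1+\rho N_z)\big)$ is positive and decreasing, with $\chi'(0)=\ell$. So $\chi$ is concave, $0\preceq Q\preceq(\ell/\rho)I$, and $0\le g(A_i)\le2m\ell$. By (3), every realization of $g$ is subadditive.

**Theorem 1 (Price Inequality).** *For every mixed plan $x$ and every $\Theta\succeq0$,*

$$F(x)\ \ge\ \alpha f(\Theta)+\mathbb E\Big[\sum_ix_i\,g(A_i)-g(\Theta)\Big].$$

*Proof.* Let $\Phi(n,\sigma)\triangleq\mathbb Ef(n\Theta+X_\sigma)$. Then

$$\partial_\sigma\Phi(n,\sigma)=\sum_ix_i\,\mathbb Ef(A_i|n\Theta+X_\sigma),\qquad\Phi(n+1,\sigma)-\Phi(n,\sigma)=\mathbb Ef(\Theta|n\Theta+X_\sigma).$$

Both quantities are bounded, and $T$ is a bounded stopping time for $N$. Dynkin's formula for the process $s\mapsto\Phi(N_s,1-s)$ gives

$$F(x)=\Phi(0,1)=\mathbb E\,\Phi(N_T,1-T)+\mathbb E\Big[\iota\Big(\sum_ix_if(A_i|S)-f(\Theta|S)\Big)\Big]. \tag{6}$$

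The event $N_{1-t}=0$ has probability $e^{t-1}$. The event $\{N_{1-t}\ge1,\ N_1=n\}$ has probability $p_n$. Therefore

$$\mathbb E\,\Phi(N_T,1-T)=e^{t-1}\mathbb Ef(X_t)+\sum_{n\ge1}p_nf(n\Theta).$$

The trace of a concave function is concave. Lemma 1B and the tangent inequality at $M$ thus yield

$$e^{t-1}\mathbb Ef(X_t)\ge e^{t-1}\operatorname{tr}\chi(tM/\rho)\ge e^{t-1}\operatorname{tr}\chi(t\Theta/\rho)+\operatorname{tr}\big(Q(M-\Theta)\big).$$

It follows that

$$\mathbb E\,\Phi(N_T,1-T)\ge\operatorname{tr}\varphi_t(\Theta)+\operatorname{tr}\big(Q(M-\Theta)\big).$$

By Lemma 2, $\operatorname{tr}\varphi_t(\Theta)\ge\alpha f(\Theta)$. Substituting into (6) completes the proof. ∎

*Remark.* Poisson arrivals were used to prove the factor $1-1/e$ by Calinescu *et al.* (2007), and Lieb's theorem was used for rounding by Harvey and Olver (2014). The new elements here are the target summary and the stopping rule that joins the two estimates.

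## 4 Decentralized Active Sensing

The ideal target is the summary of an optimal joint walk, which is unknown. Theorem 1 lets the sensors learn a substitute. Each sensor moves toward walks of high price, while $C\triangleq I+\Theta$ moves to increase

$$u(C)\triangleq\alpha\log|C|-g(C-I).$$

The function $u$ need not be concave along straight lines, but it is concave along geodesics. Its gradient, in coordinates normalized at $C$, is

$$G\triangleq\alpha I-C^{1/2}\big(\iota(S+C)^{-1}+Q\big)C^{1/2}. \tag{7}$$

Let $\mathcal C\triangleq\{C:I\preceq C\preceq(1+K\rho)I\}$. This set contains $I+A(w)$ for every joint walk $w$. Let $\operatorname{clip}$ truncate the eigenvalues of a matrix to $[1,1+K\rho]$. Given $\varepsilon>0$, set

$$d_0\triangleq\sqrt m\,K\ell,\qquad\Gamma\triangleq\sqrt m\,(2+K\ell),$$

$$R\triangleq\Big\lceil(Km/\varepsilon)^2\big(3\sqrt{\log\Delta}+(2+K\ell)\sqrt{1+d_0}\big)^2\Big\rceil, \tag{8}$$

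$$\eta\triangleq\frac{\sqrt{8\log\Delta/R}}{3m\ell},\qquad\eta'\triangleq\frac{d_0}{\Gamma\sqrt{(1+d_0)R}}.$$

---

**Algorithm 1** (run by sensor $k$)

1. Discard each walk whose $c_i$ is more than $m\ell$ below the largest $c_i$ in $W_k$. Start with the uniform distribution on the remaining walks, and with $C=I$.
2. For rounds $j=1,\dots,R$:
   - Generate $\tau$, $N_\tau$ and $\iota$ from the shared seed.
   - Privately draw a $\mathrm{Poisson}(1-\tau)$ number of walks from the current distribution.
   - Broadcast the sum of their matrices and the mean $\sum_{i\in W_k}x_iA_i$.
   - Add the broadcasts to obtain $X_{1-\tau}$ and $M$. Form $g$ by (5), with $\Theta=C-I$.
   - Multiply each $x_i$, $i\in W_k$, by $\exp\big(\eta(c_i+g(A_i))\big)$ and normalize.
   - Set $C\leftarrow\operatorname{clip}(C^{1/2}e^{\eta'G}C^{1/2})$, with $G$ from (7).
3. Choose a uniformly random round from the shared seed. Privately draw $\widehat w_k$ from the distribution held at the start of that round, and execute it.

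---

**Theorem 2 (Performance Guarantee).** *Assume model (1), and let $\varepsilon>0$.*

**A.** *For every joint walk $w$, the output $\widehat w$ of Algorithm 1 satisfies*

$$\mathbb E\,\overline{\mathbb H}[Z_{Y_{\widehat w}}]\ \ge\ \overline{\mathbb H}[Z_{Y_w}]-(1-\alpha(\rho))\,\mathbb I(w)-\varepsilon\,\mathbb I^*.$$

**B.** *When run with every $c_i$ replaced by $0$, the algorithm achieves $\mathbb E\,\mathbb I(\widehat w)\ge(\alpha(\rho)-\varepsilon)\,\mathbb I^*$.*

*Proof.* We show that, for arbitrary $c_i$ and every $w$,

$$\mathbb E\big[c(\widehat w)+f(A(\widehat w))\big]\ge c(w)+\alpha f(A(w))-\varepsilon\ell. \tag{9}$$

Both parts then follow from (2) and $\mathbb I^*\ge\ell/2$.

Replacing a discarded walk by its sensor's walk of largest $c_i$ raises $c(w)$ by more than $m\ell$ and lowers $f(A(w))$ by at most $m\ell$. So we may assume that $w$ uses no discarded walk. Put $C^*=I+A(w)$. Let $x^j,C_j,g_j,u_j,G_j$ denote the quantities used in round $j$.

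*Learning the walks.* For each sensor, the gains $c_i+g_j(A_i)$ lie in an interval of length $3m\ell$. On any sequence of gains with range $a$, exponential weights over $\Delta$ choices has regret at most $a\sqrt{R\log\Delta/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Summing over sensors gives

$$\sum_j\sum_ix_i^j\big(c_i+g_j(A_i)\big)\ge\sum_j\Big(c(w)+\sum_kg_j(A(w_k))\Big)-3Km\ell\sqrt{R\log\Delta}. \tag{10}$$

*Concavity along geodesics.* Equip the positive definite matrices with the affine-invariant metric (Bhatia, 2007, Chapter 6). They form a Hadamard manifold with sectional curvature in $[-1/2,0]$. The geodesic from $C$ to $C^*$ is

$$C(s)=C^{1/2}e^{s\Lambda}C^{1/2},\qquad\Lambda=\log(C^{-1/2}C^*C^{-1/2}),$$

and its length is $d(C,C^*)=\|\Lambda\|_F$.

Diagonalizing $\Lambda$ gives $C(s)=\sum_ne^{s\lambda_n}v_nv_n^\top$. The following standard facts result (cf. Sra and Hosseini, 2015):

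- $\log|C(s)|$ is affine in $s$.
- $\operatorname{tr}(QC(s))$ is convex in $s$.
- $\log|S+C(s)|$ is convex in $s$, because the Cauchy–Binet formula writes the determinant as a nonnegative combination of exponentials.

Hence $u_j(C(s))$ is concave. With $\Lambda_j$ denoting the value of $\Lambda$ at $C=C_j$, the tangent at $s=0$ gives

$$u_j(C^*)-u_j(C_j)\le\operatorname{tr}(G_j\Lambda_j). \tag{11}$$

*Learning the target.* The set $\mathcal C$ is geodesically convex, because quadratic forms in $C(s)$ and in $C(s)^{-1}$ are convex in $s$. Its diameter is at most $\sqrt m\log(1+K\rho)\le d_0$.

We have $d(C,C')\ge\|\log C-\log C'\|_F$, with equality for commuting matrices (Bhatia, 2007). Thus $\operatorname{clip}$ is the nearest-point projection onto $\mathcal C$. Such projections are nonexpansive in a Hadamard manifold (Bridson and Haefliger, 1999, II.2.4).

Since $\|Q\|\,\|C\|\le1+K\ell$ and $C^{1/2}(S+C)^{-1}C^{1/2}\preceq I$, we have $\|G_j\|_F\le\Gamma$.

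Zhang and Sra (2016) proved the following comparison for curvature at least $-1$. If two sides $a,b$ of a geodesic triangle meet at angle $\vartheta$, then the square of the third side is at most $a^2-2ab\cos\vartheta+b^2a/\tanh a$. Since $a/\tanh a\le1+a$, we obtain

$$d(C_{j+1},C^*)^2\le d(C_j,C^*)^2-2\eta'\operatorname{tr}(G_j\Lambda_j)+(1+d_0)\eta'^2\Gamma^2.$$

Summing over $j$ and using (11) yields

$$\sum_ju_j(C_j)\ge\sum_j\big(\alpha f(A(w))-g_j(A(w))\big)-d_0\Gamma\sqrt{(1+d_0)R}. \tag{12}$$

*Combining the bounds.* Add (10) and (12). Subadditivity gives $\sum_kg_j(A(w_k))\ge g_j(A(w))$. By (8), the two error terms total at most $\varepsilon\ell R$. Therefore

$$\frac1R\sum_j\Big[\sum_ix_i^j\big(c_i+g_j(A_i)\big)+u_j(C_j)\Big]\ge c(w)+\alpha f(A(w))-\varepsilon\ell.$$

Conditional on the earlier rounds, Theorem 1 bounds the expectation of the $j$-th bracket by $\sum_ix_i^jc_i+F(x^j)$. By Lemma 1A, this is at most the expected value of $c+f$ for walks drawn independently from $x^j$. Averaging over $j$ proves (9). ∎

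The same argument determines the *correlation gap* (Agrawal *et al.*, 2010), which measures the cost of giving up coordinated choices.

**Corollary 1.** *Let $w$ be any random joint walk. Let $w'$ have independent components with the same marginals. Then $\mathbb E\,\mathbb I(w')\ge\alpha(\rho)\,\mathbb E\,\mathbb I(w)$. No larger constant holds for all $K$.*

*Proof.* Freeze $x$ at the marginals and update only $C$. Inequality (12) holds for every value of $w$. Apply subadditivity and average over $w$ to get

$$\frac1R\sum_j\Big[u_j(C_j)+\sum_ix_ig_j(A_i)\Big]\ge\alpha\,\mathbb Ef(A(w))-O(R^{-1/2}).$$

By Theorem 1, the left side has expectation at most $F(x)$. Let $R\to\infty$ and apply Lemma 1A.

For tightness, take $m=1$. Let one uniformly chosen sensor contribute $\rho$ and let the others contribute $0$. Independent choices then contribute $\rho\,\mathrm{Binomial}(K,1/K)$, and the ratio tends to $\alpha(\rho)$ as $K\to\infty$. ∎

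**Corollary 2.** *Given matrices $0\preceq A_i\preceq\rho I$ and an independence oracle for a matroid on their indices, a randomized polynomial-time algorithm finds a base $B$ whose expected value of $\log|I+\sum_{i\in B}A_i|$ is at least $\alpha(\rho)-\varepsilon$ times the maximum.*

*Proof.* Delete loops and reduce $\rho$ to the largest remaining norm. This can only increase $\alpha$, and the optimum is then at least $\ell$. Let $K$ be the rank of the matroid.

The proof of Theorem 1 holds for every nonnegative vector $x$. Replace exponential weights by projected gradient ascent on the base polytope. Its regret is at most $\ell\sqrt R$ times a polynomial in $m$ and the number of matrices (Zinkevich, 2003). The proof of Theorem 2 then produces an $x$ with $\mathbb EF(x)$ at least $\alpha-\varepsilon$ times the optimum.

By (3), replacing each Poisson count by a Bernoulli variable of the same mean cannot lower the expectation of $f$. So $F(x)$ is at most the multilinear extension at $x$. Pipage rounding returns a base of at least that expected value (Calinescu *et al.*, 2011). ∎

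## 5 Time and Communication Overheads

### 5.1 Time Complexity

We count operations on real numbers. An eigendecomposition costs $\mathcal O(m^3)$, and scalar functions such as $\chi'$ have unit cost. The number $t$ is found once, by bisection.

Each sensor computes its walk summaries in $\mathcal O(\Delta(L+m)^3)$ time. A round then takes $\mathcal O(\Delta m^3+Km^2)$ expected time per sensor. By (8), the number of rounds is

$$R=\mathcal O\big(\varepsilon^{-2}K^2m^2\,[\log\Delta+\sqrt m\,(1+K\ell)^3]\big).$$

For comparison, D²FAS examines $\Delta^\kappa$ joint walks for a component of $\kappa$ sensors. Both algorithms enumerate the walks of a single sensor, and $\Delta$ may be exponential in $L$.

### 5.2 Communication Complexity

One initial broadcast determines $\rho$. In each round, a sensor then sends two symmetric $m\times m$ matrices. The message size does not depend on $K$, $L$ or $\Delta$. Only sums of messages are needed, so planning can use the same aggregation mechanism as data fusion.

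## 6 Hardness of Approximation

The next result adapts the coverage reductions of Feige (1998) and Barman *et al.* (2021) to one walk per sensor. The covariance is part of the input.

**Theorem 3 (Optimality).** *Fix a rational $\rho>0$ and any $\varepsilon>0$. For instances of model (1) with signal-to-noise ratio $\rho$, it is NP-hard to distinguish $\mathbb I^*=m\ell/2$ from $\mathbb I^*\le(\alpha(\rho)+\varepsilon)\,m\ell/2$. This holds even when all $c_i$ are equal.*

*Proof.* We use Proposition 3.2 of Barman *et al.* (2021). For every $q\ge2$ and $\delta>0$, there is a finite set $\mathcal B$ for which the following problem is NP-hard. The input is a regular $q$-uniform hypergraph, a label set $\mathcal A$, and a map $\pi_{e,v}:\mathcal A\to\mathcal B$ for each vertex $v$ of each edge $e$. The task is to distinguish two cases:

- Some labeling makes the $q$ projected labels equal on every edge.
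- Every labeling makes the projected labels pairwise distinct on at least a $1-\delta$ fraction of the edges.

Let $U$ consist of all pairs $(e,a)$, where $e$ is an edge and $a:\mathcal B\to\{1,\dots,q\}$. Let $Z_U$ be standard Gaussian, with no data observed yet.

Create one sensor for each vertex $v$. Give it one private one-way road for each label $\lambda$. This road has a segment for each $(e,a)\in U$ such that $v$ is vertex number $a(\pi_{e,v}(\lambda))$ of $e$. The segment measures $Z_{(e,a)}$ with independent noise of variance $1/\rho$.

By regularity, all roads have the same length $L$, so all $c_i$ are equal. Model (1) holds exactly, and each $A_i$ is $\rho$ times a diagonal projection. If a joint walk measures $(e,a)$ a total of $n_{e,a}$ times, then

$$2\,\mathbb I(w)=\sum_{e,a}\log(1+\rho\,n_{e,a}).$$

Fix an edge $e$ and choose $a$ uniformly. The count $n_{e,a}$ always has mean $1$, so the mean of its term is at most $\ell$. If the projected labels on $e$ are equal, the count is identically $1$. If they are distinct, it has the distribution $\mathrm{Binomial}(q,1/q)$.

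Thus $2\,\mathbb I^*/m=\ell$ in the first case. In the second case,

$$2\,\mathbb I^*/m\le\mathbb E\log\big(1+\rho\,\mathrm{Binomial}(q,1/q)\big)+\delta\ell.$$

The expectation tends to $\alpha\ell$ as $q\to\infty$. Take $\delta=\varepsilon/2$ and $q$ sufficiently large. ∎

*Remark.* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, even a centralized one, can replace $\alpha(\rho)$ by a larger constant in either part of Theorem 2.

## 7 Conclusion

For enumerated walks whose measurements are conditionally independent given a support set, the approximation threshold of Gaussian information gain is $\alpha(\rho)$. Sensors can approach it by exchanging additive summaries, and correlated phenomena have the same threshold as independent ones. Our bound on the number of rounds is polynomial but large, and we have not evaluated the algorithm empirically. It remains open whether polylogarithmically many rounds suffice, and whether particular road network kernels admit better ratios.

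## A Proof of Lemma 2

For every $t$, expanding $\chi(t)$ as a series gives $\varphi_t(\rho)=\chi(1)=\alpha\ell$. We choose $t$ so that the two sides of the claimed inequality are tangent at $b=\rho$. We then exclude any crossing by counting sign changes.

### A.1 Choice of $t$

The function $\varphi_0(b)=\mathbb E\log(1+bN_1)$ vanishes at $0$ and is strictly concave in $\log(1+b)$. Hence $\varphi_0'(\rho)<\alpha/(1+\rho)$.

For $t=1$, put $v=1-e^{-s\rho}$. Let $\langle\cdot\rangle$ denote averaging over $s>0$ with density $ve^{-s}/(s\ell)$, which has total mass one by (4). Write $k(z)=z/(e^z-1)$. Formula (4) and its derivative give

$$\alpha=\Big\langle\frac{1-e^{-v}}v\Big\rangle,\qquad\frac{\rho}{(1+\rho)\ell}=\langle k(s\rho)\rangle,\qquad\frac{\chi'(1)}\ell=\Big\langle\frac{1-e^{-v}}v\,k(v)\Big\rangle.$$

Since $k$ decreases and $v\le s\rho$, we have $k(v)\ge k(s\rho)$. Both $(1-e^{-v})/v$ and $k(s\rho)$ decrease in $s$. Chebyshev's integral inequality therefore gives $\varphi_1'(\rho)=\chi'(1)/\rho\ge\alpha/(1+\rho)$.

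By continuity, some $t\in(0,1]$ satisfies $\varphi_t'(\rho)=\alpha/(1+\rho)$.

### A.2 Reduction to Sign Changes

Set

$$\gamma=1/\rho,\qquad r_0=t\gamma,\qquad\lambda(y)=\int_0^1y^a\,da,\qquad\mu(y)=y^{\gamma-1}\lambda(y).$$

Formula (4), with the substitution $v=1-e^{-s\rho}$, gives $\chi'(z)=\int_0^1e^{-zv}\mu(1-v)\,dv$. Thus the difference $D(b)=\varphi_t(b)-\alpha\log(1+b)$ satisfies, for $b>0$,

$$D'(b)=\int_0^\infty e^{-(1+b)r}\big(h(r)-\alpha\big)\,dr, \tag{13}$$

where $h=h_0+h_1$ and

$$h_0(r)=e^{t-1+r}\mu(1-r/r_0)\,\mathbf 1[r<r_0],\qquad h_1(r)=\sum_{n\ge1}p_ne^{r(1-1/n)}.$$

Note that $h_1(0)=1-e^{t-1}$, that $h(0)=1>\alpha$, and that $0\le h_1''\le h_1'$.

Let $H(r)=\int_0^r(r-s)(h(s)-\alpha)\,ds$. Replacing $h-\alpha$ by $H$ in (13) divides the integral by $(1+b)^2$.

We show below that $h-\alpha$ or $H$ changes sign at most twice. A nonzero Laplace transform has no more real zeros, counted with multiplicity, than the transformed function has sign changes (Pólya and Szegő, 1976, Part V, Chapter 1). So $D'$ has at most two zeros on $(0,\infty)$.

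Now $D(0)=D(\rho)=D'(\rho)=0$, and Rolle's theorem gives another zero of $D'$ in $(0,\rho)$. These are therefore the only zeros of $D'$, and both are simple. Since $(1+b)D'(b)\to1-\alpha>0$ as $b\to\infty$, the successive signs of $D'$ are $+,-,+$. Thus $D$ rises from $0$, returns to $0$ at $\rho$, and then rises again. This gives $D\ge0$.

It remains to count the sign changes. We use the value $\alpha(2/3)=0.8545\ldots$ and the following observation.

$(*)$ A continuous, piecewise smooth function that starts positive, and whose derivative is negative on at most one interval, changes sign at most twice.

### A.3 The Case $\gamma\le3/2$

Here $\alpha<0.86$. Jensen's inequality gives $\lambda(y)\ge\sqrt y$. Write $r=r_0v$ with $0\le v<1$. Since $e^{tv}(1-v)\le1$,

$$e^r\mu(1-v)\ge\frac{\big(e^{tv}(1-v)\big)^\gamma}{\sqrt{1-v}}\ge e^{3tv/2}(1-v)\ge\big(1+\tfrac32tv\big)(1-v).$$

Using $h_1(r)\ge h_1(0)$, we get $h(r)\ge1-e^{t-1}\big[(1-\tfrac32t)v+\tfrac32tv^2\big]$. Integrating twice gives, for $0<r\le r_0$,

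$$\frac{2H(r)}{r^2}\ge1-\alpha-e^{t-1}\Big[\Big(\frac13-\frac t2\Big)v+\frac t4v^2\Big]\ge1-\alpha-e^{t-1}\Big(\frac13-\frac t4\Big).$$

The second inequality uses convexity in $v$. The subtracted term is at most $e^{-2/3}/4<0.13$. Hence $H>0$ on $(0,r_0]$.

On $(r_0,\infty)$, the function $H''=h_1-\alpha$ is nondecreasing. So $H'$ is convex there, and $(*)$ applies to $H$ on $[r_0,\infty)$.

### A.4 The Case $3/2\le\gamma\le2$

Here $\alpha>0.85$, and $h$ is continuous. We first show that

$$h_1(r)+h_1'(r)<0.85\qquad\text{for }0\le r\le r_0. \tag{14}$$

Since $r_0\le2t$, the left side multiplied by $e$ is at most

$$\sum_{n\ge1}\frac{(1-t^n)(2-1/n)}{n!}\,e^{2t(1-1/n)}.$$

The terms are bounded on $0\le t\le1$ as follows.

| Terms | Upper bound | Reason |
|---|---|---|
| $n=1$ | $1-t$ | exact |
| $n=2$ | $\frac34(1+t)(1-t^2/2)$ | $(1-t)e^t\le1-t^2/2$ |
| $n=3$ | $\frac5{18}(1+1.9t)$ | $(1-t^3)e^{4t/3}\le1+\frac43t+\frac32t^2-t^3$ |
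| $n=4$ | $\frac7{96}(1+3.5t)$ | convexity of $e^{3t/2}$ |
| $n\ge5$ | $0.018(1+6.4t)$ | convexity of $e^{2t}$ |

The total is at most $2.119+0.65t-\frac38(t^2+t^3)$. The tangent at $t=1/2$ gives $t^2+t^3\ge\frac74t-\frac12$. So the total is below $2.31<0.85e$, which proves (14).

Next, $\sqrt\mu$ is a weighted geometric mean of the concave functions $y$, $\lambda(y)$ and $1$, so it is concave. Hence $h_0$ is log-concave on $(0,r_0)$, and $\sqrt{e^{-r}h_0}$ is concave there. The latter property reads

$$h_0''\le h_0'+\frac{(h_0')^2-h_0^2}{2h_0}.$$

Adding $h_1''\le h_1'$ gives $h''\le h'+\big((h_0')^2-h_0^2\big)/(2h_0)$.

At a local minimum $r_*\in(0,r_0)$ of $h$, it follows that $h_0\le-h_0'=h_1'$. Beyond $r_*$, the function $h_0$ is nonincreasing by log-concavity, while $h_1'$ is nondecreasing. By (14), we then have $h\le h_1+h_1'<\alpha$ throughout $[r_*,r_0]$.

Suppose now that $r_1<r_2<r_3$ satisfy $h(r_1)<\alpha$, $h(r_2)\ge\alpha$ and $h(r_3)<\alpha$. Since $h$ is nondecreasing on $[r_0,\infty)$, we must have $r_2<r_0$. Since $h(0)>\alpha$, there is a local minimum of $h$ in $(0,r_2)$. The previous paragraph then gives $h(r_2)<\alpha$, a contradiction. So $\{h<\alpha\}$ is an interval, and $h-\alpha$ changes sign at most twice.

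### A.5 The Case $\gamma\ge2$

Again $h$ is continuous. Put $\omega=-\log h_0$ on $(0,r_0)$. We claim that

$$\omega''>0\qquad\text{and}\qquad|\omega'''|\le2(\omega'')^{3/2}. \tag{15}$$

These properties survive affine changes of variable and the addition of affine functions. It therefore suffices to check them for $-\log\mu(y)$. We follow the self-concordance calculation of Boyd and Vandenberghe (2004, Section 9.6).

Let $a_1=\sqrt{-\lambda''/\lambda}$, $a_2=\lambda'/\lambda$ and $a_3=\sqrt{\gamma-1}/y\ge1/y$. The second derivative of $-\log\mu$ is $a_1^2+a_2^2+a_3^2$. Differentiating under the integral that defines $\lambda$ gives $0\le\lambda'''\le-2\lambda''/y$. So the third derivative of $-\log\mu$ has absolute value at most

$$3a_1^2(a_2+a_3)+2a_2^3+2a_3^3.$$

When $a_1^2+a_2^2+a_3^2=1$, this expression equals $(a_2+a_3)\big(3-(a_2+a_3)^2\big)$, which is at most $2$. Homogeneity gives (15).

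The function $-h_0'=\omega'e^{-\omega}$ is positive exactly on the interval where $\omega'>0$. On that interval, (15) and the inequality of arithmetic and geometric means give

$$\big(\log(-h_0')\big)''=\frac{\omega'''}{\omega'}-\Big(\frac{\omega''}{\omega'}\Big)^2-\omega''\le0.$$

On the other hand, $h_1'$ is a nonnegative combination of exponentials, so it is log-convex or identically zero. Therefore $\{h'<0\}=\{-h_0'>h_1'\}$ is an interval, and $(*)$ applies to $h-\alpha$.

The three cases cover every $\rho>0$, which completes the proof of Lemma 2. ∎
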